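\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries\sffamily A Scalar Safety Filter for Bilevel Optimization\\ Costs Exactly One Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The safe gradient flow enforces the $m$ lower-level optimality conditions of a bilevel problem by inverting an $m\times m$ matrix. Merging these conditions into one scalar constraint removes the inversion but makes the flow discontinuous. The known bounds for reaching an $\eps$-KKT point then rise from $O(\eps^{-2})$ to $O(\eps^{-3})$ steps. We determine how much of this loss is necessary. With a constant step, Euler's method relaxes the constraint by itself, to a tolerance proportional to the step, and $\eps^{-3}$ is tight. Changing only the step sizes gives $O(\eps^{-2}\log(1/\eps))$ steps, and $O(\log^2(1/\eps))$ under a Polyak--{\L}ojasiewicz condition. The step rule uses two Hessian-vector products, stores no multiplier, and does not depend on $\eps$. Both bounds are optimal: we match them for every explicit Runge--Kutta scheme with positive weights and bounded steps, even if the steps and the scalar multipliers are chosen with full knowledge of the problem.
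\end{abstract}

\section{Introduction}
A bilevel problem asks for a decision $x\in\R^n$ that performs well once a second decision $y\in\R^m$ has responded to it optimally:
\begin{equation}\label{BLO}\tag{BLO}
\min_x\ \ell(x):=f(x,y^\star(x))\quad\text{s.t.}\quad y^\star(x)\in\argmin_y g(x,y).
\end{equation}
Write $z=(x,y)$, $r=\nabla_yg$ and $h=\|r\|^2$. When $g(x,\cdot)$ is strongly convex, \eqref{BLO} amounts to minimizing $f$ on $\M=\{z\mid r(z)=0\}$.

Sharifi, Abolfazli, Yazdandoost Hamedani and Fazlyab \cite{sgf} do this by passing $-\nabla f$ through a safety filter. Their safe gradient flow uses the closest velocity that satisfies the $m$ equations $\dot r=-\alpha r$, where $\alpha>0$. To avoid the resulting linear system, they also consider the closest velocity that satisfies the single equation $\dot h=-\alpha h$:
\begin{equation}\label{IF}\tag{IF}
\dot z=V(z):=-\nabla f-\lambda\nabla h,\qquad
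\lambda=\frac{\alpha h-\nabla h^\top\nabla f}{\|\nabla h\|^2}\ \text{ off }\M,\qquad \lambda=0\ \text{ on }\M .
\end{equation}
This field is discontinuous on $\M$, and $\lambda$ is unbounded. They therefore replace $\M$ by a thin tube, prove an $O(1/t)$ rate up to a bias, and integrate with the fourth-order Runge--Kutta scheme (RK-4).

A rate in continuous time does not show how stiff a flow is. We ask: \emph{how many integration steps does it cost to replace $m$ constraints by one, and is the relaxation needed?}

The relaxation is not needed, and the cost is exactly a factor $\log(1/\eps)$. We first show that \eqref{IF} is well posed, and that Euler's method with the best constant step needs $\Theta(\eps^{-3})$ steps (Section~\ref{sec:const}). We then give a step rule for the same vector field that needs $O(\eps^{-2}\log(1/\eps))$ steps in general and $O(\log^2(1/\eps))$ under a Polyak--{\L}ojasiewicz (PL) condition (Section~\ref{sec:var}). The corresponding counts for the matrix filter are $O(\eps^{-2})$ and $O(\log(1/\eps))$. Finally, we prove that the extra logarithm cannot be removed by any choice of bounded steps, gains or tolerances, or by using RK-4 (Section~\ref{sec:lower}).

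\subsection{Related Work}
Safe gradient flows for nonlinear programs are due to Allibhoy and Cort\'es \cite{ac}. For equality constraints, Schechtman et al.\ \cite{odcgm} obtain $O(\eps^{-2})$ steps with a full projection, and $O(\eps^{-3})$ when the projection is reduced to the hyperplane $\nabla h^\perp$. Abolfazli et al.\ \cite{pgd} obtain $O(\eps^{-3})$, in our normalization, for a scalar filter in bilevel optimization. These are the best bounds we know for the KKT residual of such filters. The line-search method of \cite{qcqp} is discussed in Remark~\ref{rem:qcqp}. For strongly convex lower levels, methods that store an additional adjoint vector reach $O(\eps^{-2})$ \cite{jyl}, and flows with a second copy of $y$ are studied in \cite{lkk}. Our question concerns methods whose only stored vector is $z$.

We borrow several ideas. Short damping steps followed by a long step are used for stiff equations with a spectral gap \cite{gk,ejl} and for multiscale convex optimization \cite{bsls}. In \eqref{IF} the stiffness is unbounded, the fast dynamics have an unstable equilibrium, and the gap closes where the Lagrange multiplier vanishes. The behavior of constant steps is an instance of the edge of stability \cite{eos}, and its mechanism resembles that of scale-invariant losses with weight decay \cite{lla}. Our Lyapunov function is Fletcher's exact penalty \cite{fletcher}. The lower bound builds on the polynomial method for linear systems \cite{nem}.

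\subsection{Notation}
Norms are Euclidean, and $\rho=\|r\|$. A superscript $+$ denotes the value at the next iterate. The positive constants $c,C$ may change from line to line and never depend on $\eps$, $n$ or $m$. We write $a\asymp b$ if $ca\le b\le Ca$.

\subsection{Preliminaries}
Let $J=[\nabla^2_{yx}g\ \ \nabla^2_{yy}g]$ be the Jacobian of $r$, so that $\nabla h=2J^\top r$.

\begin{assumption}\label{A1}
$\nabla f$ is $L_f$-Lipschitz, $\|\nabla f\|\le C_f$, and $f^\star:=\inf_\M f>-\infty$.
\end{assumption}
\begin{assumption}\label{A2}
$J$ is $L_J$-Lipschitz, and $\mu^2I\preceq JJ^\top\preceq L^2I$ with $\mu>0$.
\end{assumption}

Assumption~\ref{A2} follows from the lower-level assumptions of \cite{sgf}. It also admits nonconvex $g$, in which case our results concern $\min_\M f$. Define
\[
J^\dagger=J^\top(JJ^\top)^{-1},\quad P=I-J^\dagger J,\quad v=(J^\dagger)^\top\nabla f,\quad T=P\nabla f=\nabla f-J^\top v .
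\]
All four maps are bounded and Lipschitz. The matrix filter of \cite{sgf} is
\begin{equation}\label{SGF}\tag{SGF}
\dot z=-T-\alpha J^\dagger r .
\end{equation}
We call $z$ an \emph{$\eps$-KKT point} if $e(z):=(\|T\|^2+\rho^2)^{1/2}\le\eps$. If $g(x,\cdot)$ is $\mu$-strongly convex, then $\|y-y^\star(x)\|\le\rho/\mu$, and on $\M$ we have $\|T\|^2=\nabla\ell^\top(I+D_xy^{\star\top}D_xy^\star)^{-1}\nabla\ell$. In that case $e\asymp\|\nabla\ell(x)\|+\rho$.

Since $\nabla f$ is bounded, we state the PL condition in truncated form: for some $\mu_f>0$,
\begin{equation}\label{PL}\tag{PL}
\|T\|^2\ge\mu_f\min\{f-f^\star,1\}\quad\text{on }\M .
\end{equation}
The field $V$ satisfies, at every point,
\begin{equation}\label{split}
V=-T+N,\quad N:=-J^\top(v+2\lambda r)\perp T,\quad \nabla h^\top V=-\alpha h,\quad \|V\|\le C_f+\frac{\alpha\rho}{2\mu}.
\end{equation}

\begin{lemma}\label{lem:basic}
Suppose Assumptions~\ref{A1} and \ref{A2} hold, and let $\Phi=f-v^\top r$. For all $z$ and $\Delta$,
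\begin{gather}
h(z+\Delta)\le h+\nabla h^\top\Delta+(L^2+L_J\rho)\|\Delta\|^2,\label{hexp}\\
|\Phi(z+\Delta)-\Phi-T^\top\Delta|\le C(\rho\|\Delta\|+\|\Delta\|^2).\label{Phiexp}
\end{gather}
A point $\bar z\in\M$ nearest to $z$ satisfies $\|z-\bar z\|\le\rho/\mu$ and $|\Phi(z)-f(\bar z)|\le Ch(z)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

\section{The Inversion-free Flow without Relaxation}\label{sec:const}
In continuous time the discontinuity does no harm. The sliding motion that it creates on $\M$ carries out the matrix inversion.

\begin{proposition}\label{prop:slide}
Under Assumptions~\ref{A1} and \ref{A2}, \eqref{IF} has a unique Filippov solution from every initial point. It exists for all $t\ge0$, and $\int_0^\infty e(z(t))^2dt<\infty$. If $z(0)\in\M$, it coincides with the solution of \eqref{SGF}.
\end{proposition}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

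\subsection{Constant Steps}
Consider Euler's method,
\begin{equation}\label{Euler}
z_{k+1}=z_k+\eta_kV(z_k).
\end{equation}
For $\eta_k\equiv\eta$ and fixed $\alpha$, inequality \eqref{hexp} alone gives a residual of order $\sqrt\eta$. On average the residual is in fact of order $\eta$.

\begin{theorem}[Convergence with a constant step]\label{thm:const}
Suppose Assumptions~\ref{A1} and \ref{A2} hold, $\alpha>0$ and $\rho(z_0)\le1$. There are $\eta_*,C>0$, depending only on $\alpha$, $f(z_0)-f^\star$ and the constants in the assumptions, such that for $\eta_k\equiv\eta\le\eta_*$:
\begin{enumerate}
\item For every $K\ge1$, $\ \frac1K\sum_{k<K}e(z_k)^2\le C\big(\frac1{\eta K}+\eta^2\big)$.
\item The residual obeys
\[
\limsup_{K\to\infty}\Big(\frac1K\sum_{k<K}\rho(z_k)^2\Big)^{1/2}\le(1+C\sqrt\eta)\,\frac{L^2\eta}{2}\,\limsup_{K\to\infty}\Big(\frac1K\sum_{k<K}\|v(z_k)\|^2\Big)^{1/2}.
\]
\end{enumerate}
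\end{theorem}
\begin{proof}See Appendix~\ref{app:const}.\end{proof}

Taking $\eta\asymp\eps$ gives an $\eps$-KKT point in $O(\eps^{-3})$ steps. Unlike \cite{pgd}, this requires neither a gain nor an initial residual that shrinks with $\eps$.

\subsection{Synthetic Example}\label{sec:example}
Both the constant $L^2/2$ and the exponent $3$ are sharp. Let $\ell_\eps:\R\to\R$ have a derivative that equals $-2\eps$ on $(-\infty,1/\eps]$, increases linearly to $0$ on $[1/\eps,1/\eps+1]$, and vanishes afterwards. For $\eps<1$ we have $\ell_\eps(0)-\inf\ell_\eps\le3$. Take $y\in\R^2$ and
\[
f=\ell_\eps(x)-y_1,\qquad g=\tfrac12\|y\|^2,
\]
so that $L=\|v\|=1$. Let $0<\eta\le1$ and $\alpha\eta\le1$, and set $q=1-\alpha\eta/2$. Write $y=\rho(\cos\phi,\sin\phi)$. An Euler step followed by the reflection $y_2\mapsto-y_2$ is the map
\[
\rho^+=\sqrt{q^2\rho^2+\eta^2\sin^2\phi},\qquad \phi^+=\arctan\frac{\eta\sin\phi}{q\rho}-\phi .
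\]
It has a fixed point with $\cos2\phi=q$ and $\rho=\eta/(2\cos\phi)=\eta/\sqrt{4-\alpha\eta}$. Its Jacobian there has determinant $q$ and trace $(2q-1)(1+q)$, so both eigenvalues lie in the open unit disk.

Thus the $y$-iteration has an attracting $2$-cycle, which attains the second bound of Theorem~\ref{thm:const} as $\eta\to0$. On this cycle $\eta\lambda\|\nabla^2h\|=2$, the stability limit of Euler's method.

Now start on the cycle with $x_0=0$. If $\eta\ge2\eps$, then $\rho>\eps$ forever. If $\eta<2\eps$, then $x$ advances by less than $4\eps^2$ per step and has to pass $1/\eps$. In either case, no $\eps$-KKT point is reached within $\eps^{-3}/4$ steps.

\section{Integration with Long and Short Steps}\label{sec:var}
By \eqref{split}, the normal velocity $N$ is small when $2\lambda r\approx-v$. The direction of the residual therefore serves as an estimate of the multiplier $v$, and $\lambda$ supplies the scale. Steps of order $\rho/\|v\|$ turn $r$ toward $-v$ at a linear rate, however small $\rho$ is. Once $N$ is small, a step of order one is possible.

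We accordingly call $z$ \emph{aligned} if
\begin{equation}\label{test}
\|JV\|\le\tfrac\mu2\|V\|+\Gamma\alpha\rho,
\end{equation}
and choose, for constants $\Gamma,\beta,\sigma>0$,
\begin{equation}\label{rule}\tag{LS}
\eta_k=\begin{cases}
\beta/\alpha&\text{if $z_k$ is aligned (long step)},\\[2pt]
\dfrac{\sigma\rho}{|\lambda|\rho+\|V\|}&\text{if $z_k\notin\M$ is not aligned (short step)},\\[8pt]
2^{-k}\beta/\alpha&\text{if $z_k\in\M$ is not aligned (exit step)}.
\end{cases}
\end{equation}
The third case only handles an iterate that lies exactly on $\M$. Each step evaluates $\nabla f$, $\nabla_yg$ and the two products $J^\top r$ and $JV$.

\subsection{Convergence Analysis}
\begin{theorem}[Convergence of \eqref{rule}]\label{thm:main}
Suppose Assumptions~\ref{A1} and \ref{A2} hold. There are $\Gamma,\beta,\sigma,\alpha_0>0$, depending only on the constants in the assumptions, with the following property. Let $\alpha\ge\alpha_0$ and $\rho(z_0)\le1$, and run \eqref{Euler} with \eqref{rule}. Then $\eta_k\le1$ for all $k$, and for every $\eps\in(0,\frac12)$ some iterate satisfies
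\[
e(z_k)\le\|V(z_k)\|+\rho(z_k)\le\eps\qquad\text{with}\qquad
k\le\begin{cases}C\eps^{-2}\log(1/\eps)&\text{in general},\\ C\log^2(1/\eps)&\text{under \eqref{PL}}.\end{cases}
\]
Here $C$ depends also on $\alpha$ and $f(z_0)-f^\star$, and in the second case on $\mu_f$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The field of \eqref{SGF} is aligned everywhere and satisfies $\dot h=-2\alpha h$. The long-step part of the proof therefore gives $O(\eps^{-2})$ and $O(\log(1/\eps))$ steps for its Euler discretization, in agreement with \cite{odcgm}.

\begin{remark}[Comparison with \cite{odcgm,pgd}]
The criterion in \cite{pgd} is $\max\{h,\|\nabla f+\lambda\nabla h\|^2\}\le\epsilon$, and it is reached there in $O(\epsilon^{-3/2})$ steps. Theorem~\ref{thm:main} reaches it in $O(\epsilon^{-1}\log(1/\epsilon))$. The regularity condition of \cite{pgd}, $\rho\le C\|\nabla h\|$, is weaker than our rank condition. The improvement holds under the latter, and in particular in the setting of \cite{sgf}. Our proof does not use that $r$ is a gradient, so it also applies to general equality constraints as in \cite{odcgm}.
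\end{remark}

\section{Necessity of the Logarithm}\label{sec:lower}
Fix $\bar\eta>0$ and an explicit $s$-stage Runge--Kutta tableau $(a_{ij}),(b_i)$ with $b_i>0$ and $\sum_ib_i=1$. Euler's method and RK-4 are examples. Consider all sequences of the form
\begin{equation}\label{RK}\tag{RK}
G_i=\eta_k\nabla f(Z_i)+\theta_{k,i}\nabla h(Z_i),\qquad Z_i=z_k-\sum_{j<i}a_{ij}G_j,\qquad z_{k+1}=z_k-\sum_{i=1}^sb_iG_i,
\end{equation}
where $\eta_k\in[0,\bar\eta]$ and $\theta_{k,i}\in\R$ are \emph{arbitrary}. This covers \eqref{IF} and the relaxed flow of \cite{sgf} with any schedule of gains and tolerances. It also covers the method of \cite{pgd}, gradient descent on $f$ plus a varying multiple of $h$, and gradient steps on $f$ interleaved with restoration steps on $h$.

\begin{theorem}[Lower bound for \eqref{RK}]\label{thm:lower}
There is $c>0$ such that, for all sufficiently small $\eps$, the following hold.
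\begin{enumerate}
\item There are a problem and an initial point for which every sequence \eqref{RK} with $e(z_K)\le\eps$ has $K\ge c\,\eps^{-2}\log(1/\eps)$.
\item There are a problem satisfying \eqref{PL} and an initial point for which every such sequence has $K\ge c\log^2(1/\eps)$.
\end{enumerate}
In both problems $n=1$, $g$ is a strongly convex quadratic in $y$, Assumptions~\ref{A1} and \ref{A2} hold, $f(z_0)-f^\star\le4$ and $\rho(z_0)\le\eps$. The dimension $m$ is of the order of the bound. All constants depend only on the tableau and on $\bar\eta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The construction uses two copies of the same lower-level system. The upper level pushes the first copy away from $\M$, and $x$ can advance only if that copy keeps returning close to $\M$. A quick return requires a large gain, and the same gain amplifies the second copy.

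\begin{remark}[Comparison with \cite{qcqp}]\label{rem:qcqp}
The method of \cite{qcqp} takes bounded steps along $\Delta z=-(\nabla f+\lambda\nabla h)/(1+2\lambda w)$, with $\lambda\ge0$ and a parameter $w>0$. It is of the form \eqref{RK}, so it cannot guarantee an $\eps$-KKT point in $O(\eps^{-2})$ steps under our assumptions. This is consistent with its $O(1/K)$ bound, which concerns $\|\Delta z\|^2$, because $\lambda$ can be large in a thin tube.
\end{remark}

\section{Conclusion and Future Works}
The discontinuous scalar filter can be integrated as it stands. With constant steps it loses a factor $1/\eps$ against the matrix filter. With the best bounded steps it loses a factor $\log(1/\eps)$. We have not optimized the dependence on $L/\mu$, and the lower bound does not cover unbounded or negative steps. It would also be useful to replace the constants in \eqref{rule} by a line search, and to weaken the rank condition to that of \cite{pgd}.

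\appendix
\section{Additional Material and Omitted Proofs}

\subsection{Proofs of Lemma~\ref{lem:basic} and Proposition~\ref{prop:slide}}\label{app:basic}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $+$ denote values at $z+\Delta$. We have $\|r^+-r\|\le L\|\Delta\|$ and $\|r^+-r-J\Delta\|\le L_J\|\Delta\|^2/2$. Inserting these in $h^+=h+2r^\top(r^+-r)+\|r^+-r\|^2$ gives \eqref{hexp}. Inserting them in
\[
\Phi^+-\Phi=(f^+-f)-v^\top(r^+-r)-(v^+-v)^\top r^+
\]
gives \eqref{Phiexp}.

Along $\dot z=-J^\dagger r$ the residual decays like $\exp(-t)$, and the speed is at most $\rho(z(t))/\mu$. This curve converges to a point of $\M$, so $\|z-\bar z\|\le\rho/\mu$. Finally, $z-\bar z$ is orthogonal to $\ker J(\bar z)$, which contains $T(\bar z)$. The last claim follows from \eqref{Phiexp} at $\bar z$ with $\Delta=z-\bar z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slide}]
A measurable, locally bounded field has a Filippov solution from every point, and the solution continues as long as it stays bounded \cite{filippov}. The equations $PV=-T$ and $\nabla h^\top V=-\alpha h$ are linear in $V$ with continuous coefficients. They therefore hold for every element of the Filippov set. Hence $h(z(t))=\exp(-\alpha t)h(z(0))$, the speed is bounded by \eqref{split}, and solutions are global.

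A solution that starts off $\M$ stays off $\M$, where $V$ is locally Lipschitz, so it is unique. A solution that starts on $\M$ stays on $\M$. Then $J\dot z=0$ almost everywhere, so $\dot z=P\dot z=-T$. This is \eqref{SGF} on $\M$, and $T$ is Lipschitz.

By \eqref{Phiexp}, $\dot\Phi\le-\|T\|^2+C\rho\|\dot z\|$ almost everywhere. Since $\rho$ decays exponentially and $\Phi\ge f^\star-Ch$, the integral of $e^2$ is finite.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:const}}\label{app:const}
\begin{proof}
From \eqref{split}, \eqref{hexp} and $\nabla f=-V-\lambda\nabla h$ we obtain
\begin{align}
h^+&\le(1-\alpha\eta)h+(L^2+L_J\rho)\eta^2\|V\|^2,\label{c1}\\
f^+&\le f-\eta(1-L_f\eta/2)\|V\|^2+\alpha\eta\lambda h.\label{c2}
\end{align}
For small $\eta$, induction on \eqref{c1} gives $h_k\le\min\{1,(1-\alpha\eta)^k+C\eta\}$. Consequently $\|V_k\|\le C$ and $f_k\ge f^\star-C_f/\mu$. The formula for $N$ gives $2\lambda\rho\le\|v\|+\|V\|/\mu$.

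Let $\hat\rho,\hat V,\hat v$ be the root mean squares of $\rho,\|V\|,\|v\|$ over $k_0\le k<k_0+K$, and let $\Lambda=L^2+L_J\sup_{k\ge k_0}\rho_k$. Summing \eqref{c1} and \eqref{c2} and using the Cauchy--Schwarz inequality,
\[
\alpha\hat\rho^2\le\Lambda\eta\hat V^2+\frac1{\eta K},\qquad
\Big(1-\frac{L_f\eta}2\Big)\hat V^2\le\frac\alpha2\hat\rho\Big(\hat v+\frac{\hat V}\mu\Big)+\frac{f_{k_0}-f^\star+C_f/\mu}{\eta K}.
\]
Bound $\alpha\hat\rho\hat V/(2\mu)\le\sqrt\eta\,\hat V^2+C\hat\rho^2/\sqrt\eta$ and eliminate $\hat V$. For small $\eta$ this yields $\hat\rho^2\le A\hat\rho+B$, with
\[
A=(1+C\sqrt\eta)\frac{\Lambda\eta}2\hat v,\qquad B=\frac{C(1+|f_{k_0}-f^\star|)}{\eta K}.
\]
Hence $\hat\rho^2\le A^2+2B$. Choosing $k_0$ so that $\Lambda\le L^2+C\sqrt\eta$ and letting $K\to\infty$ proves the second claim. Choosing $k_0=0$ gives $\hat\rho^2\le C(\eta^2+1/(\eta K))$.

To bound $T$, consider the corrected point $\zeta=z-J^\dagger r$. Since $PV=-T$,
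\[
\zeta^+-\zeta=\eta V-J^\dagger(r^+-r)-\big((J^\dagger)^+-J^\dagger\big)r^+=-\eta T+O\big(\eta(\rho+\eta)\big).
\]
Moreover $\|r(\zeta)\|\le C\rho$ and $\|T(\zeta)-T\|\le C\rho$. Applying \eqref{Phiexp} at $\zeta$ and Young's inequality gives
\[
\Phi(\zeta^+)\le\Phi(\zeta)-\tfrac\eta2\|T\|^2+C\eta(\rho^2+\eta^2).
\]
We have $\Phi(\zeta_0)\le f(z_0)+C$ and $\Phi(\zeta_K)\ge f^\star-C$. Summing over $k<K$ proves the first claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first analyze a \emph{run}, meaning a sequence of consecutive short steps.

\begin{lemma}\label{lem:short}
Let $\Gamma$ be sufficiently large, $\sigma$ sufficiently small and $\alpha\ge1$. Then a short step has $\eta\le1$ and does not land on $\M$. Every iterate $z'$ produced by a run that starts at $z$ satisfies
\[
h(z')\le(1+C\sigma)h(z),\qquad \Phi(z')\le\Phi(z)+Ch(z).
\]
At most $C\sigma^{-1}\log(1/\eps)$ steps of a run start at points with $\|V\|+\rho>\eps$. The thresholds and constants depend only on Assumptions~\ref{A1} and \ref{A2}.
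\end{lemma}

\begin{proof}
\emph{Sizes.} Consider one short step $\Delta=\eta V$. Since \eqref{test} fails and $JV=JN$,
\begin{equation}\label{fail}
\|V\|\le(2L/\mu)\|N\|,\qquad \rho\le\alpha\rho\le L\|N\|/\Gamma .
\end{equation}
Let $\Pi$ be the orthogonal projector onto $\nabla h^\perp$. Then $N$ is the orthogonal sum of
\[
N_0=-\Pi J^\top v\qquad\text{and}\qquad N_1=-\alpha h\nabla h/\|\nabla h\|^2 .
\]
Here $\|N_1\|\le\alpha\rho/(2\mu)\le C\|N\|/\Gamma$. For large $\Gamma$ it follows that $\|V\|\asymp\|N\|\asymp\|N_0\|>0$. In particular $v\ne0$.

Let $\phi$ be the angle between $r$ and $-v$. Then
\[
\|N_0\|=\min_{t\in\R}\|J^\top(v+tr)\|\asymp\|v\|\sin\phi,
\]
so $\phi\in(0,\pi)$. From $\|v+2\lambda r\|\asymp\|N\|\le C\|v\|$ we also get $|\lambda|\rho+\|V\|\asymp\|v\|$. In summary,
\begin{equation}\label{sizes}
\|V\|\asymp\|v\|\sin\phi,\qquad \eta\asymp\frac{\sigma\rho}{\|v\|},\qquad \|\Delta\|\asymp\sigma\rho\sin\phi,\qquad \rho\le\frac{C\|v\|\sin\phi}\Gamma .
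\end{equation}
As $v$ is bounded, both $\eta$ and $\rho$ are at most $1$ for large $\Gamma$.

\emph{Decrease of the angle.} We claim that
\begin{equation}\label{angle}
\phi^+\le\phi-c\,\sigma\sin\phi .
\end{equation}
First consider $\tilde r=r+\eta JN_0$, and let $\tilde\phi$ be its angle with $-v$. We have $r^\top JN_0=0$ and $-v^\top JN_0=\|N_0\|^2$. Therefore
\[
\cos\tilde\phi=\frac{\cos\phi+\xi}{\sqrt{1+t^2}},\qquad \xi=\frac{\eta\|N_0\|^2}{\rho\|v\|}\asymp\sigma\sin^2\phi,\qquad t=\frac{\eta\|JN_0\|}\rho\asymp\sigma\sin\phi .
\]
For small $\sigma$ this gives $\cos\tilde\phi-\cos\phi\ge(\xi-t^2)/2\ge c\,\sigma\sin^2\phi$. Also $|\tilde\phi-\phi|\le t\le\sin\phi$, so the sine is at most $2\sin\phi$ between the two angles. Hence $\tilde\phi\le\phi-c\,\sigma\sin\phi$.

Next, \eqref{sizes} gives
\[
\frac{\|r^+-\tilde r\|}{\|\tilde r\|}\le\frac{\eta L\|N_1\|+L_J\|\Delta\|^2}\rho\le\frac C\Gamma\,\sigma\sin\phi,\qquad
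\frac{\|v^+-v\|}{\|v\|}\le\frac{C\|\Delta\|}{\|v\|}\le\frac C\Gamma\,\sigma\sin\phi .
\]
A perturbation of relative size $\gamma<1$ leaves a vector nonzero and turns it by at most $2\gamma$. For large $\Gamma$ we conclude that $r^+\ne0$, $v^+\ne0$, and \eqref{angle} holds.

\emph{Summation.} Along a run, \eqref{angle} gives $\sum_k\sigma\sin\phi_k\le\pi/c$. Since $\nabla h^\top\Delta\le0$ and $T^\top\Delta\le0$, Lemma~\ref{lem:basic} and \eqref{sizes} give
\[
h^+\le(1+C\sigma^2\sin\phi)h,\qquad \Phi^+\le\Phi+C(\sigma\sin\phi)h .
\]
The two stated inequalities follow.

The function $\psi(\phi)=\log\tan(\phi/2)$ has derivative $1/\sin\phi$. By \eqref{angle}, it decreases by at least $c\,\sigma/2$ in each step of the run. If $\|V\|+\rho>\eps$, then $\sin\phi\ge c\,\eps$ by \eqref{sizes}, and so $|\psi|\le\log(2/\sin\phi)\le\log(C/\eps)$. This bounds the number of such steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
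Fix $\Gamma$ as in Lemma~\ref{lem:short}. We choose $\beta$, $\sigma$, a weight $W$ and $\alpha_0$, in this order. Until they have been chosen, constants do not depend on them or on $\alpha$. Write $\eta_L=\beta/\alpha$.

\emph{A long step.} At an aligned point, \eqref{test} and $\mu\|N\|\le\|JV\|$ give $\|N\|\le\|V\|/2+\Gamma\alpha\rho/\mu$. Hence
\begin{equation}\label{longV}
\|V\|\le2\|T\|+2\Gamma\alpha\rho/\mu,\qquad \|\Delta\|^2\le C(\eta_L^2\|T\|^2+\beta^2h).
\end{equation}
Suppose $h\le2$. For small $\beta\le1$, Lemma~\ref{lem:basic} yields
\[
h^+\le(1-\beta/2)h+C\eta_L^2\|T\|^2,\qquad \Phi^+\le\Phi-\eta_L\|T\|^2+Ch+C\eta_L^2\|T\|^2 .
\]

\emph{An exit step.} Here $\|\Delta\|\le2^{-k}\eta_LC_f$ and $\|J\Delta\|>\mu\|\Delta\|/2$. For large $\alpha$ we get $\|r^+\|\ge\|J\Delta\|-L_J\|\Delta\|^2/2>0$. The step increases $h$ and $\Phi$ by at most $C\eta_L^24^{-k}$.

\emph{A cycle.} Between two long steps there is thus at most one exit step, followed by a possibly empty run. Call a long step together with these steps a cycle. Choose $\sigma$ so small that the factor in Lemma~\ref{lem:short} satisfies $(1+C\sigma)(1-\beta/2)\le1-\beta/4$. If a cycle starts at $z=z_k$ with $h\le2$, then every iterate $z'$ that it produces satisfies
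\begin{align*}
h(z')&\le(1-\beta/4)h+C\eta_L^2(\|T\|^2+4^{-k}),\\
\Phi(z')&\le\Phi-\eta_L\|T\|^2+C_1h+C\eta_L^2(\|T\|^2+4^{-k}).
\end{align*}
Define the Lyapunov function
\[
\E=\Phi-f^\star+Wh,
\]
where $W\ge4(C_1+1)/\beta$ is also large enough that $\E\ge0$, which is possible by Lemma~\ref{lem:basic}. For sufficiently large $\alpha_0$ we obtain $h(z')\le2$ and
\begin{equation}\label{cycle}
\E(z')\le\E(z)-\tfrac12\eta_L\,e(z)^2+4^{-k}.
\end{equation}
The first long step is preceded by at most one exit step and one run. When it is taken, $h\le2$ and $\E\le f(z_0)-f^\star+C(1+W)$. Thus \eqref{cycle} holds for all cycles.

\emph{Counting.} Constants may now depend on all the quantities listed in the theorem. By \eqref{longV}, $\|V\|+\rho\le Ce$ at the start of each cycle. As long as $\|V\|+\rho>\eps$, inequality \eqref{cycle} therefore allows at most $C\eps^{-2}$ cycles. By Lemma~\ref{lem:short}, each of them, and the initial segment, contributes at most $C\log(1/\eps)$ steps. This proves the first bound.

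Under \eqref{PL}, Lemma~\ref{lem:basic} gives $\E\le f(\bar z)-f^\star+Ch$ and $\|T(\bar z)\|\le Ce$. Hence $\min\{\E,1\}\le Ce^2$. Let $\E_j,e_j$ be the values at the start of cycle $j=0,1,\dots$. By \eqref{cycle} the $\E_j$ are bounded, so $\E_j\le Ce_j^2$ and $\E_{j+1}\le(1-c)\E_j+4^{-j}$. Thus $\E_j$ decays geometrically, and so does $e_j^2\le C(\E_j+4^{-j})$. Only $C\log(1/\eps)$ cycles are needed, which proves the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $D$ be the $d\times d$ diagonal matrix of the Chebyshev nodes $\frac32+\frac12\cos\frac{(2i-1)\pi}{2d}$ of $[1,2]$, and let $u=d^{-1/2}(1,\dots,1)$. For a real polynomial $Q$, write $\|Q\|_\infty=\max_{[0,2]}|Q|$.

\begin{lemma}\label{lem:poly}
If $Q=\prod_jQ_j$ is nonzero and $\deg Q<d$, then $\|Q(D)u\|\ge20^{-\deg Q}\prod_j\|Q_j\|_\infty$.
\end{lemma}
\begin{proof}
Let $\omega$ be the arcsine probability measure on $[1,2]$, and put $H(Q)=\exp\int\log|Q|\,d\omega$. Gauss--Chebyshev quadrature is exact up to degree $2d-1$, so $\|Q(D)u\|^2=\int Q^2d\omega$. By Jensen's inequality this is at least $H(Q)^2$.

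Since $H$ is multiplicative and $\|\cdot\|_\infty$ is submultiplicative, it suffices to show $H(t-\zeta)\ge(|\zeta|+2)/20$ for $\zeta\in\mathbb C$. The interval $[1,2]$ has capacity $1/4$ and equilibrium measure $\omega$, so $H(t-\zeta)\ge1/4$ for all $\zeta$ by Frostman's theorem \cite{ransford}. This settles $|\zeta|\le3$. For $|\zeta|>3$, use $H(t-\zeta)\ge|\zeta|-2$.
\end{proof}

Both problems have $y=(p,q)\in\R^d\times\R^d$, the initial value $y_0=(0,\eps u/2)$, and
\[
g=\tfrac12p^\top D^{1/2}p+\tfrac12q^\top D^{1/2}q,\qquad f=\ell(x)-u^\top p+\kappa\,w(x)S(y),\qquad S(y)=\frac{\|y\|^2}{1+\|y\|^2}.
\]
The function $w$ is fixed and smooth, with $w,w',w''$ bounded. The constant $\kappa>0$ is small in terms of $w$, the tableau and $\bar\eta$. We have $y^\star\equiv0$, $h=p^\top Dp+q^\top Dq$ and $T=(\ell'+\kappa w'S,0)$. Assumption~\ref{A2} holds with $\mu=1$ and $L=\sqrt2$. For the two choices of $\ell$ below, Assumption~\ref{A1} holds uniformly in $\eps$ and $d$. For small $\eps$,
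\begin{equation}\label{end}
e(z_K)\le\eps\quad\Longrightarrow\quad\|q_K\|\le\eps\ \text{ and }\ |\ell'(x_K)|<2\eps .
\end{equation}
Since $h$ does not depend on $x$, for small $\kappa$ and $\eps$ the $x$-components of all stages and of $z_{k+1}$ lie within $\frac12$ of $x_k$. We call the sum of $\eta_k$ over a set of indices its \emph{duration}.

\begin{lemma}\label{lem:window}
Suppose $sK<d$, $e(z_K)\le\eps$ and $\delta\in(0,\frac12)$. Let $\tau$ be the duration of $\{k<K:\|y_k\|\le\delta\}$, and let $B=2\cdot20^s$. Then
\[
2K\log B+\log2\ \ge\ \Big(\frac\tau{1+\bar\eta}-1\Big)\log\frac1{2\delta}.
\]
\end{lemma}
\begin{proof}
At a stage with lower-level component $(p',q')$, the lower-level component of $G_i$ is
\[
\big((\chi_i+2\theta_{k,i}D)p'-\eta_ku,\ (\chi_i+2\theta_{k,i}D)q'\big),
\]
for a scalar $\chi_i$ with $|\chi_i|\le2\kappa\bar\eta\sup|w|$. Regard these scalars as given. Eliminating the stages, we find polynomials $R_k,U_k$ of degree at most $s$ such that
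\[
p_{k+1}=R_k(D)p_k+\eta_kU_k(D)u,\qquad q_{k+1}=R_k(D)q_k .
\]
The values $R_k(0)$ and $U_k(0)$ do not involve the $\theta_{k,i}$. They are fixed polynomials in the $\chi_i$, equal to $1$ when all $\chi_i$ vanish. For small $\kappa$ they are therefore at least $\frac12$. In particular $2\|R_k\|_\infty\ge1$.

Lemma~\ref{lem:poly} applied to $q_K$, together with \eqref{end}, gives
\begin{equation}\label{gain}
\prod_{k<K}\|R_k\|_\infty\le2\cdot20^{sK}.
\end{equation}

Call $k<K$ good if $\|y_k\|\le\delta$. Call an integer interval $[k,k')$ a window if $k$ and $k'$ are good and its duration is at least $1$. For a window,
\[
p_{k'}=\prod_{k\le j<k'}R_j(D)\,p_k+Q(D)u,\qquad Q=\sum_{k\le j<k'}\eta_jU_j\prod_{j<l<k'}R_l .
\]
Here $\deg Q\le s(k'-k)$ and $Q(0)\ge2^{-(k'-k)}$. Lemma~\ref{lem:poly} gives
\[
B^{-(k'-k)}\le\|Q(D)u\|\le\delta\Big(1+\prod_{k\le j<k'}\|R_j\|_\infty\Big)\le2\delta\prod_{k\le j<k'}2\|R_j\|_\infty .
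\]
So the product of the numbers $2B\|R_j\|_\infty$ over a window is at least $1/(2\delta)$. Each of these numbers is at least $1$. If there are $I$ disjoint windows, then \eqref{gain} yields
\[
(2\delta)^{-I}\le(2B)^K\cdot2\cdot20^{sK}=2B^{2K}.
\]
To find windows, start at the first good index. End each window at the first good index before which its good indices have duration at least $1$, and start the next window there. In each window, and in the final remainder, the good indices have duration less than $1+\bar\eta$. Hence $I\ge\tau/(1+\bar\eta)-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $d=\lceil s\,\eps^{-2}\log(1/\eps)\rceil$ in the first case and $d=\lceil s\log^2(1/\eps)\rceil$ in the second. We may assume $sK<d$, since otherwise the claim holds. It remains to bound $\tau$ in Lemma~\ref{lem:window} from below.

\emph{First claim.} Let $\ell=\ell_\eps$ from Section~\ref{sec:example} and $x_0=0$. Let $w$ be $4$-periodic with $w'=1$ on $[0,3]$. By \eqref{end}, $x_K>1/\eps$. The sequence therefore crosses at least $1/(5\eps)$ of the intervals $[4j+1,4j+2]$, $j\ge0$. For each of them there is a block of consecutive steps that all start in the interval and together advance $x$ by at least $\frac12$.

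In these steps $w'=1$ at every stage. Since the weights are positive and $Z_1=z_k$,
\[
x_{k+1}-x_k\le\eta_k\big(2\eps-\kappa b_1S(y_k)\big).
\]
Let $\tau'$ be the total duration of the blocks. Summing over them gives
\[
2\eps\tau'-\kappa b_1\sum\eta_kS(y_k)\ge\frac1{10\eps}.
\]
Thus $\tau'\ge1/(20\eps^2)$, and the steps in the blocks with $S(y_k)>4\eps/(\kappa b_1)$ have duration at most $\tau'/2$. Lemma~\ref{lem:window} applies with $\delta=C\sqrt\eps$ and $\tau\ge1/(40\eps^2)$. It gives $K\ge c\,\eps^{-2}\log(1/\eps)$.

\emph{Second claim.} Let $\ell=\kappa x^2/2$ on $[-2,2]$, continued affinely as a $C^1$ function. Then \eqref{PL} holds with $\mu_f=\min\{2\kappa,4\kappa^2\}$. Let $w$ have compact support and equal $-x$ on $[-2,2]$, and let $x_0=1$.

If $x_k\in[0,1]$, then $\nabla_xf=\kappa(x-S)$ at every stage. Let $S_i$ be the value of $S$ at $Z_i$. Solving the stage equations for the $x$-components gives
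\[
x_{k+1}=x_k-\sum_i\gamma_i(x_k-S_i),\qquad \gamma^\top=\kappa\eta_k\,b^\top(I_s+\kappa\eta_ka)^{-1},
\]
where $a=(a_{ij})$ is strictly lower triangular. For small $\kappa$ we have $\kappa\eta_kb_i/2\le\gamma_i\le2\kappa\eta_kb_i$ and $\sum_i\gamma_i\le\frac12$. Hence $x_{k+1}\in[0,1]$ and
\[
x_{k+1}\ge\exp(-4\kappa\eta_k)\,x_k+\tfrac12\kappa b_1\eta_kS(y_k).
\]
Put $t_k=\sum_{k\le j<K}\eta_j$. Unrolling this inequality and using \eqref{end},
\[
\frac{2\eps}\kappa\ge x_K\ge\exp(-4\kappa t_0)+\frac{\kappa b_1}2\sum_{k<K}\eta_kS(y_k)\exp(-4\kappa t_k).
\]
Let $\tau'=\log(1/\eps)/(8\kappa)$. For small $\eps$, the first term on the right forces $t_0\ge\tau'$. The steps with $t_k\le\tau'$ then have duration at least $\tau'-\bar\eta$. By the second term, they satisfy $\sum\eta_kS(y_k)\le C_2\sqrt\eps$, where $C_2=4/(\kappa^2b_1)$. Those among them with $S(y_k)>C_2\sqrt\eps$ thus have duration at most $1$. Lemma~\ref{lem:window} applies with $\delta=C\eps^{1/4}$ and $\tau\ge\tau'-\bar\eta-1$. It gives $K\ge c\log^2(1/\eps)$.
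\end{proof}

\end{document}
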